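# The exact cost of Robbins–Monro recursion in pointwise functional regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We ask how much accuracy a Robbins–Monro regression estimator must lose when the covariate sequence is arbitrary. The regression operator obeys a known Hölder bound at the point of interest, the error variance has a known bound, and the covariates are exogenous. Step sizes may depend on the covariates but not on the responses. The risk is the worst-case mean square error given the covariates. We choose each step to minimize the variance plus *twice* the squared bias bound. For every design and every sample size, the risk is then at most 25/16 times that of the best offline linear estimator. On every design that accumulates at the point, no step sequence improves on this rule by a fixed factor at all large sample sizes, even with knowledge of future covariates. The constant 25/16 is optimal, already for a stationary ergodic covariate process. The results carry over to the conditional variance when the regression operator is known.

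**KEYWORDS:** Robbins–Monro algorithms; functional data; ergodic processes; step size; minimax linear estimation; conditional variance

**MATHEMATICS SUBJECT CLASSIFICATIONS:** 62G08; 62L20; 62C20

## 1. Introduction

Recursive estimators of a regression function go back to Révész [2]. They were extended to the conditional variance by Stadtmüller and Tsybakov [3] and to functional covariates by Amiri et al. [4]. Aboubacar and Chaouch [1] consider the model

$$Y_i=r(X_i)+\sigma(X_i)\varepsilon_i,\qquad i\ge1, \tag{1}$$

with stationary ergodic covariates in a semi-metric space $(\mathcal E,d)$. They estimate $r$ at a fixed curve $x$ by

$$r_n(x)=r_{n-1}(x)+\theta_n\,[Y_n-r_{n-1}(x)], \tag{2}$$

and use a recursion of the same form for $\sigma^2(x)$. In their simulations the recursive variance estimator is slightly less accurate than its offline competitor.

Two features of [1] suggest a question. The step $\theta_n$ in (2) is free, and an ergodic process can approach $x$ very irregularly. *How large can the loss due to recursion be over all ergodic covariate processes, and which step size makes it smallest?*

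The efficiency of recursive smoothers has been studied by Hall and Patil [5], Mokkadem et al. [6] and Kong and Xia [7]. These works are asymptotic, concern independent data with a smooth finite-dimensional density, and optimize within prescribed families of updating schemes. In [6], for instance, the efficiency exceeds 0.91 in every dimension. The best offline linear estimator for an arbitrary design is due to Sacks and Ylvisaker [8], and Bai and Liu [9] update a related estimator recursively under another criterion. We know of no published sharp comparison between (2) and the offline optimum for general designs.

We give such a comparison when the covariates are exogenous and the Hölder and variance bounds are known. In root mean square error, the worst-case cost of recursion is exactly the factor $5/4$. It is achieved by an explicit step that uses no kernel, bandwidth or small ball probability. This step also has an optimality property on each individual design that accumulates at $x$: no other step sequence stays ahead of it by a fixed factor.

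Two ideas come from elsewhere. Choosing a step to minimize the next mean square error is classical; see George and Powell [10]. Doubling a marginal cost to allow for future arrivals is the pricing rule of Blum et al. [11] for online allocation with production costs. Huang and Kim [12] showed by a primal–dual argument that this rule gives the optimal ratio 4 for quadratic costs. Our upper bound is also primal–dual, and our extremal design adapts their instance with increasing values. The problem here is different, because (2) can discount all past weights, at a cost in variance.

Section 2 defines the estimator and Section 3 states the main results. Section 4 computes the cost of recursion for regular designs. The proofs are in Section 5, and they use two lemmas proved in the Appendix.

## 2. Real-time estimation with a design-driven step size

Scale the responses so that the known bound on the error variance is one. Let

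$$a_i=L\,d^\alpha(x,X_i)$$

be the known bound on $|r(X_i)-r(x)|$. We call $a_i$ the *level* of observation $i$. A *design* is any sequence of nonnegative levels.

The offline benchmark is

$$R_n^*=\min\Big\{\Big(\sum_{i\le n}|w_i|a_i\Big)^2+\sum_{i\le n}w_i^2\ :\ \sum_{i\le n}w_i=1\Big\}. \tag{3}$$

A *step sequence* is a sequence $\theta=(\theta_n)$ in $[0,1]$ with $\theta_1=1$. It may depend on the entire design, including its future, but not on the responses. The estimator (2) is then a weighted average of $Y_1,\dots,Y_n$. Its bias and variance bounds start from $b_1(\theta)=a_1$ and $v_1(\theta)=1$, and satisfy

$$b_n(\theta)=(1-\theta_n)b_{n-1}(\theta)+\theta_na_n,\qquad v_n(\theta)=(1-\theta_n)^2v_{n-1}(\theta)+\theta_n^2 . \tag{4}$$

Put $R_n(\theta)=b_n(\theta)^2+v_n(\theta)$, so that $R_n(\theta)\ge R_n^*$.

Our rule chooses the $n$th step to minimize $2b_n^2+v_n$. Explicitly, $\hat\theta_1=1$ and

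$$\hat\theta_n=\Pi_{[0,1]}\left(\frac{v_{n-1}+2b_{n-1}(b_{n-1}-a_n)}{1+v_{n-1}+2(b_{n-1}-a_n)^2}\right), \tag{5}$$

where $\Pi_{[0,1]}$ is the projection on $[0,1]$. From now on, $b_n,v_n,R_n$ without an argument refer to $\hat\theta$, and $\hat r_n(x)$ is the resulting estimator. It stores three numbers and computes one distance per observation.

## 3. Assumptions and main results

Write $\xi_i=Y_i-r(X_i)$.

**(A1)** $|r(z)-r(x)|\le L\,d^\alpha(x,z)$ for all $z\in\mathcal E$, with $L,\alpha>0$ known.

**(A2)** Given the whole covariate sequence, the $\xi_i$ are centred and uncorrelated, with variance at most one.

*Comments on assumptions.* Under (A1)–(A2), $R_n(\theta)$ is the exact worst-case conditional mean square error of (2). It is attained at $r=Ld^\alpha(x,\cdot)$ with unit variances. Likewise, $R_n^*$ is the minimax risk among linear estimators [8].

Since $r(x)$ is unrestricted, the worst-case risk of (2) is infinite until some step equals one. That step erases the earlier ones, so requiring $\theta_1=1$ loses nothing.

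Finally, $R_n^*\to0$ whenever $\liminf a_n=0$, because $N$ observations of level at most $h$ give $R_n^*\le h^2+1/N$. This holds almost surely for a stationary ergodic process that gives positive probability to every ball around $x$.

**Theorem 3.1.** *For every design and every $n\ge1$,*

$$R_n\le\frac{25}{16}\,R_n^* .$$

The next result compares (5) with all other step sequences on the same design.

**Theorem 3.2.** *Fix a design and $0<\delta<1$. Let $m<n$ satisfy*

$$R_m^*\le\delta^3/32\qquad\text{and}\qquad R_n^*<e^{-17/\delta^2}R_m^* .$$

*Then every step sequence $\theta$ has $R_k(\theta)>(1-\delta)R_k$ for some $k\in[m,n]$. In particular, on every design with $\liminf a_n=0$, every step sequence satisfies*

$$\limsup_{n\to\infty}\frac{R_n(\theta)}{R_n}\ge1 .$$

**Theorem 3.3.** *Suppose that $Ld^\alpha(x,\cdot)$ takes every value in $(0,1]$, as it does in any nontrivial normed space. There is a stationary ergodic process $(X_i)$ such that, almost surely, every step sequence satisfies*

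$$\limsup_{n\to\infty}\frac{R_n(\theta)}{R_n^*}\ge\frac{25}{16}.$$

**Corollary 3.3.1.** *Let $r$ be known and put $Z_i=[Y_i-r(X_i)]^2$. Suppose that, after a known rescaling, $\sigma^2$ satisfies (A1) and the variables $Z_i-\sigma^2(X_i)$ satisfy (A2). Then Theorems 3.1–3.3 hold for the recursion*

$$\sigma_n^2(x)=\sigma_{n-1}^2(x)+\theta_n[Z_n-\sigma^2_{n-1}(x)],$$

*compared with estimators linear in the $Z_i$.*

Assumption (A2) excludes covariates that depend on past errors, which [1] allows. In that setting the same estimator keeps the offline order of accuracy.

**Proposition 3.4.** *Assume (A1). In place of (A2), assume $\mathbb E(\xi_i\mid\mathcal G_{i-1})=0$ and $\mathbb E(\xi_i^2\mid\mathcal G_{i-1})\le1$, where $\mathcal G_{i-1}=\sigma(X_1,Y_1,\dots,X_{i-1},Y_{i-1},X_i)$. Then, for all $n\ge1$ and $\rho>0$,*

$$\mathbb E\big[(\hat r_n(x)-r(x))^2\,\mathbf 1\{R_n^*\le\rho\}\big]\le14\rho .$$

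*Moreover, $\hat r_n(x)\to r(x)$ almost surely on the event $\{\liminf a_n=0\}$.*

*Discussion of the results.* If the design and the final sample size are known, a suitable step sequence reproduces the optimal weights in (3) at that size. The loss in Theorem 3.3 therefore comes from having to be accurate at all sample sizes with one running average. Knowing the future covariates does not reduce it.

For a linear functional over a convex class with Gaussian errors, the minimax affine risk is at most $5/4$ times the minimax risk [13]. Hence $R_n$ is at most $125/64<2$ times the minimax risk over *all* estimators under (A1)–(A2), for every design and every $n$.

We do not treat unknown $L$ or $\alpha$, steps that depend on the responses, or the variance recursion with an estimated $r$. The constant in Proposition 3.4 is not claimed to be sharp.

## 4. Regular designs

Under the usual small ball conditions the cost of recursion is much smaller than $25/16$. Let $N_n(h)=\#\{i\le n:a_i\le h\}$ and $F_x(h)=\mathbb P(d(x,X_1)\le h)$.

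**Theorem 4.1.** *(i) Let $p,\kappa>0$ and $\lambda_n=n^{1/(p+2)}$. Suppose that*

$$\lambda_n^{-2}N_n(t/\lambda_n)\to\kappa t^p\quad\text{for every }t>0. \tag{6}$$

*Then, with $y=(p+1)/(p+2)$,*

$$\frac{R_n}{R_n^*}\to C(p):=\frac14\Big(\frac2y\Big)^{2y}\le\frac{e^{4/e}}4<1.09,$$

*and every step sequence has $\limsup R_n(\theta)/R_n^*\ge C(p)$.*

*(ii) Let the $X_i$ be i.i.d. with $F_x(h)>0$ for all $h>0$. Suppose that $F_x(th)/F_x(h)\to0$ as $h\to0$, for each $t\in(0,1)$. Then $R_n/R_n^*\to1$ in probability.*

For i.i.d. covariates with $F_x(h)\sim ch^\nu$, condition (6) holds almost surely with $p=\nu/\alpha$, by Chernoff's bound and the Borel–Cantelli lemma. Part (ii) covers the infinite-dimensional case $-\log F_x(h)\sim ch^{-\beta}$, with $c,\beta>0$.

The formula for $C(p)$ is not new. The number $1/C(D/2)$ is the efficiency found in [6] for density estimation in dimension $D$, with optimally tuned regularly varying steps and bandwidths. Here the constant is reached without knowing $\nu$ or $F_x$.

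**Remark 1.** If the weight 2 on the squared bias is replaced by $\gamma>0$, the limit in (i) becomes

$$\frac{\gamma+p}{\gamma(p+1)}\Big(\frac{\gamma(p+2)}{p+1}\Big)^{p/(p+2)} . \tag{7}$$

For every $p$, this is smallest only at $\gamma=2$. Minimizing the mean square error itself at each step, which is the case $\gamma=1$, is thus strictly worse.

## 5. Proof of main results

Throughout, $t_+=\max(t,0)$ and

$$P_n=\frac1{2b_n^2+v_n},\qquad u_n=2b_nP_n,\qquad \varrho_n=\frac{u_n^2}{P_n}\in[0,2),\qquad J_n=\frac1{R_n^*},$$

with $P_0=u_0=0$. We also write $e_n=(1-u_na_n)_+$ and, for $u\ge0$,

$$H_n^\theta(u)=\frac{(1-ub_n(\theta))_+^2}{v_n(\theta)},\qquad f_n(u)=\frac{u^2}2+H_n^{\hat\theta}(u),$$

with $H_0^\theta=0$.

**Proof of Theorem 3.1.** Lemma A.1 with $\gamma=1$ gives

$$J_n=\min_{u\ge0}\Big\{u^2+\sum_{i\le n}(1-ua_i)_+^2\Big\}. \tag{8}$$

Take $u=u_n$ and use Lemma A.2(iv). Since also $1/P_n\ge R_n\ge R_n^*$, we obtain

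$$P_n\le J_n\le u_n^2+P_n=(1+\varrho_n)P_n . \tag{9}$$

On the other hand,

$$R_n=\frac1{P_n}-b_n^2=\frac{1-\varrho_n/4}{P_n}. \tag{10}$$

Therefore

$$\frac{R_n}{R_n^*}\le(1+\varrho_n)\Big(1-\frac{\varrho_n}4\Big)=\frac{25}{16}-\frac14\Big(\varrho_n-\frac32\Big)^2 . \tag{11}$$

∎

**Proof of Theorem 3.2.** Suppose that $R_k(\theta)\le(1-\delta)R_k$ for all $k\in[m,n]$. Write $b'_k=b_k(\theta)$, $v'_k=v_k(\theta)$ and $H_k=H_k^\theta$. We show that

$$g_k=\frac{P_k-H_k(u_k)}{u_k^2}$$

is bounded, yet grows at least in proportion to $\log u_k$.

*Step 1: preliminary bounds.* Since $R_k(\theta)\ge R_k^*$, inequality (11) gives $(1-\delta)(1+\varrho_k)\ge1$. That is, $\varrho_k/(1+\varrho_k)\ge\delta$. Together with (9), this yields

$$\varrho_k\ge\delta,\qquad \delta J_k\le u_k^2\le2J_k\qquad(m\le k\le n). \tag{12}$$

As $J_k$ is nondecreasing, $u_k^2\ge32/\delta^2$ on this range. Lemma A.2(iii) gives $u_k-u_{k-1}\le\sqrt2$, so

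$$u_k\le(1+\delta/4)\,u_{k-1}\qquad(m<k\le n). \tag{13}$$

By Lemma A.2(i) and (iv), $H_k(u_k)\le\sum_{i\le k}(1-u_ka_i)_+^2\le P_k$. Hence

$$0\le g_k\le1/\varrho_k\le1/\delta . \tag{14}$$

*Step 2: a linear constraint.* We have $2b_kb_k'\le b_k^2+b_k'^2$ and $P_k(b_k^2+R_k)=1$. Also $P_kR_k\ge1/2$ by (10). Thus

$$u_kb_k'+P_kv_k'=P_k(2b_kb'_k+v'_k)\le P_k\big(b_k^2+R_k(\theta)\big)\le1-\delta/2 . \tag{15}$$

*Step 3: growth of $g_k$.* Fix $k\in(m,n]$, and let $P,b',v',H$ denote the values at time $k-1$. For $u\in[u_{k-1},u_k]$, (13) and (15) give

$$ub'+Pv'\le(1+\delta/4)(1-\delta/2)\le1-\delta/4 .$$

In particular $ub'<1$ and $Pv'\le1$, so that

$$\frac{1-ub'}{v'}-P\ge\frac{\delta}{4v'}\ge\frac{\delta P}4 .$$

Moreover $P\ge u_{k-1}^2/2\ge u^2/4$, by (13). Differentiating, we find

$$\frac{d}{du}\,\frac{P-H(u)}{u^2}=\frac2{u^3}\Big(\frac{1-ub'}{v'}-P\Big)\ge\frac{\delta}{8u}. \tag{16}$$

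By Lemma A.2(i) and (iii), $H_k(u_k)\le H(u_k)+e_k^2$ and $P_k\ge P+e_k^2$. Hence $g_k\ge(P-H(u_k))/u_k^2$. Integrating (16) gives

$$g_k-g_{k-1}\ge\frac\delta8\log\frac{u_k}{u_{k-1}} .$$

*Step 4: conclusion.* Summing over $k$ and using (14), we get $\log(u_n^2/u_m^2)\le16/\delta^2$. By (12),

$$\log\frac{R_m^*}{R_n^*}\le\frac{16}{\delta^2}+\log\frac2\delta\le\frac{17}{\delta^2},$$

which contradicts the hypothesis.

If $\liminf a_n=0$, then $R_n^*\to0$. For each $\delta$, the hypothesis then holds for arbitrarily large $m$ and suitable $n$. This proves the last assertion. ∎

**Proof of Theorem 3.3.** We first build a design on which (11) is nearly an equality, and then embed it in a stationary process. In this proof, $C$ and the constants in $O(\cdot)$ are absolute.

Let $t_k=\sqrt{3k/2}$. *Stage $k$* consists of one close observation of level $k^{-2}$, followed by $k^3$ far observations of level $1/t_k$.

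*Step 1: the ratio along the stages.* Consider an arbitrary finite initial segment with all levels at least $\eta>0$, followed by stages $1,2,\dots$. A superscript $(k)$ denotes a value at the end of stage $k$. Let $k_0$ exceed a large absolute constant and satisfy $t_{k_0}\ge1/\eta$. Let $k\ge k_0$.

By Lemma A.2(iii), an observation of level $a$ raises $u_n$ by at most $2a$. It also leaves $u_n$ at most $\max(u_{n-1},1/a)$. We apply the first fact to the close observations and the second to all the others, and get

$$u^{(k)}\le\max(1/\eta,t_k)+2\sum_j j^{-2}\le t_k+4 . \tag{17}$$

For every $u\ge0$,

$$\sum_{j\le k}(1-uj^{-2})_+^2\ge k-2\sum_{j\ge1}\min(1,uj^{-2})\ge k-4\sqrt u . \tag{18}$$

Lemma A.2(iv), (17) and (18) give

$$P^{(k)}\ge k-Ck^{1/4}. \tag{19}$$

At $u=t_k$, only the close observations contribute to the sum in (8). Hence $J^{(k)}\le5k/2$, and the minimizer in (8) has $u^2\le5k/2$. We bound the close observations by (18), and use

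$$\min_u\{u^2+k^3(1-u/t_k)_+^2\}=(t_k^{-2}+k^{-3})^{-1}$$

for the far observations of stage $k$. This gives

$$\tfrac52k-Ck^{1/4}\le J^{(k)}\le\tfrac52k . \tag{20}$$

By Lemma A.2(iv) and (9), $k^3(1-u^{(k)}/t_k)_+^2\le P^{(k)}\le5k/2$. Since $t_{k+1}-t_k=O(k^{-1/2})$, it follows that

$$(t_{k+1}-u^{(k)})_+^2\le C/k . \tag{21}$$

Now take $u=\max(u^{(k)},t_{k+1})$, at which the far observations of stage $k+1$ contribute nothing. Lemma A.2(i), (ii) and (vi) give

$$P^{(k+1)}\le f^{(k+1)}(u)\le f^{(k)}(u)+1\le P^{(k)}+1+\frac{(t_{k+1}-u^{(k)})_+^2}{2-\varrho^{(k)}} .$$

By (17) and (19), $\varrho^{(k)}\le7/4$ when $k_0$ is large. Summing and using (21), we obtain

$$P^{(k)}\le\tfrac52k_0+k+C\log k . \tag{22}$$

For $k\ge k_0^2$, the bounds (17) and (19)–(22) show that $P^{(k)}$, $(u^{(k)})^2$ and $J^{(k)}$ equal $k$, $3k/2$ and $5k/2$ respectively, up to factors $1+O(k^{-1/2})$. All three sequences are nondecreasing in time, so the same estimates hold throughout stage $k+1$. By (10), at the end of stage $k$ and throughout stage $k+1$,

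$$\frac{R_n}{R_n^*}=\Big(1-\frac38\Big)\frac52+O(k^{-1/2})=\frac{25}{16}+O(k^{-1/2}). \tag{23}$$

The estimate does not depend on the length of the initial segment.

*Step 2: the process.* Let $K_1=2$ and $K_j=K_{j-1}^9$. A *block of type $j$* consists of stages $1,\dots,K_j$; call its length $\ell_j$. Concatenate independent blocks, choosing type $j$ with probability $\pi_j>0$, where $\sum_j\pi_j\ell_j<\infty$.

The pair (current type, position in the block) is an irreducible, positive recurrent Markov chain. Start it from its invariant law, and let $X_i$ be a fixed point of $\mathcal E$ with the prescribed level. Then $(X_i)$ is stationary and ergodic.

The types are unbounded. So, almost surely, for infinitely many $j$ a complete block of type $j$ occurs that is preceded only by blocks of smaller type. All earlier levels are then at least $\eta=K_{j-1}^{-2}$. For large $j$, Step 1 applies with $k_0=K_{j-1}^4$.

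Let $m_j$ and $n_j$ be the ends of stages $K_{j-1}^8$ and $K_j$ in that block. By (23), $R_n/R_n^*\to25/16$ uniformly on $[m_j,n_j]$ along these $j$. By (20), $R^*_{m_j}\to0$ and $R^*_{m_j}/R^*_{n_j}\to\infty$. Theorem 3.2 applies to these windows for every fixed $\delta$, and the result follows. ∎

**Proof of Corollary 3.3.1.** The pairs $(X_i,Z_i)$ follow model (1) with regression operator $\sigma^2$. The constraint $Z_i\ge0$ does not change the worst-case risks. Indeed, one may take $\sigma^2(x)$ large and $Z_i=\sigma^2(X_i)\pm1$ with independent fair signs. ∎

**Proof of Proposition 3.4.** Let $\zeta_0=0$ and $\zeta_n=(1-\hat\theta_n)\zeta_{n-1}+\hat\theta_n\xi_n$. Then

$$|\hat r_n(x)-r(x)|\le b_n+|\zeta_n| .$$

Both $\hat\theta_n$ and $P_n$ are $\mathcal G_{n-1}$-measurable. Fix $q>0$ and put $W_n=(P_n\wedge q)\zeta_n$. By Lemma A.2(iii) and (v),

$$(1-\hat\theta_n)(P_n\wedge q)\le P_{n-1}\wedge q,\qquad \hat\theta_n^2\le(P_n-P_{n-1})/P_n^2 .$$

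Therefore

$$\mathbb E(W_n^2\mid\mathcal G_{n-1})\le W_{n-1}^2+\int_{P_{n-1}}^{P_n}\min(1,q^2/s^2)\,ds .$$

The integrals sum to at most $2q$, so

$$\mathbb E\big[\zeta_n^2\,\mathbf 1\{P_n\ge q\}\big]\le2/q. \tag{24}$$

On $\{R_n^*\le\rho\}$, (9) gives $P_n\ge1/(3\rho)$, and Theorem 3.1 gives $b_n\le\frac54\sqrt\rho$. The first claim follows from Minkowski's inequality, since $(\frac54+\sqrt6)^2<14$.

Next, $\mathbb E(\zeta_n^2\mid\mathcal G_{n-1})\le\zeta_{n-1}^2+\hat\theta_n^2$ and $\sum_n\hat\theta_n^2\le1+1/P_1$. By the Robbins–Siegmund theorem [14], $\zeta_n^2$ converges almost surely. On $\{\liminf a_n=0\}$ we have $P_n\to\infty$ and $b_n\to0$. Fatou's lemma and (24), with $q\to\infty$, show that the limit of $\zeta_n^2$ is zero on this event. ∎

**Proof of Theorem 4.1.** Lemma A.2(iv) implies

$$N_n(c/u_n)\le P_n/(1-c)^2\qquad(0<c<1). \tag{25}$$

*(i)* Let $\mu_n$ put mass $\lambda_n^{-2}$ at each point $(i/n,\lambda_na_i)$, $i\ge1$. By (6),

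$$\mu_n((0,s]\times[0,t])\to\kappa st^p .$$

So $\mu_n$ converges weakly to $\kappa pt^{p-1}\,ds\,dt$ on bounded rectangles. With $\kappa_0=2\kappa/((p+1)(p+2))$, we have

$$\int_0^\infty(1-ut)_+^2\,\kappa pt^{p-1}dt=\kappa_0u^{-p},\qquad \int_0^\infty ut(1-ut)_+\,\kappa pt^{p-1}dt=\frac p2\kappa_0u^{-p}. \tag{26}$$

After rescaling, the convex functions in (8) converge pointwise on $(0,\infty)$ to $u^2+\kappa_0u^{-p}$. Hence

$$J_n/\lambda_n^2\to(1+2/p)(p\kappa_0/2)^{2/(p+2)} . \tag{27}$$

By (9), $P_n\asymp\lambda_n^2$. The bound $u_n^2\le2P_n$, together with (25) and (6), gives $u_n\asymp\lambda_n$.

For large $n$ we have $\hat\theta_n\le1/P_n<1$, so $u_nb_{n-1}<1$ by Lemma A.2(v). Then $f_{n-1}$ is quadratic on $[u_{n-1},u_n]$, and Lemma A.2(ii) and (vi) give

$$u_n-u_{n-1}=(2-\varrho_{n-1})a_ne_n,\qquad P_n-P_{n-1}=e_n^2\big[1+(2-\varrho_{n-1})a_n^2\big].$$

Both increments vanish unless $a_n<1/u_n$. Consequently

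$$P_n-P_{n-1}=e_n^2(1+o(1)),\qquad u_n^2-u_{n-1}^2=(4-2\varrho_{n-1})\,u_na_ne_n\,(1+o(1)). \tag{28}$$

Consider the nondecreasing functions $s\mapsto P_{\lfloor sn\rfloor}/\lambda_n^2$ and $s\mapsto u^2_{\lfloor sn\rfloor}/\lambda_n^2$. For large $n$, their increments over $(s,s']$ are at most a constant times $\mu_n((s,s']\times[0,C_s])$, where $C_s$ is locally bounded in $s>0$. By Helly's theorem, every subsequence has a further subsequence along which they converge locally uniformly on $(0,\infty)$. The limits $P$ and $U$ are locally Lipschitz and of order $s^{2/(p+2)}$.

Summing (28) against $\mu_n$ and using (26), we obtain

$$P'=\kappa_0U^{-p/2},\qquad U'=p\,(2-U/P)\,P' .$$

Put $\varrho=2p/(p+1)$. The function $P^p(U-\varrho P)$ has zero derivative and tends to zero as $s\to0$. Thus $U=\varrho P$ and

$$P(s)^{1+p/2}=(1+p/2)\,\kappa_0\,\varrho^{-p/2}s .$$

The limit is unique, so $\varrho_n\to\varrho$ and $P_n/\lambda_n^2\to P(1)$. By (10) and (27),

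$$\frac{R_n}{R_n^*}\to\frac{p+2}{2(p+1)}\Big(\frac{2(p+2)}{p+1}\Big)^{p/(p+2)}=C(p).$$

The function $(2/y)^{2y}$ is largest at $y=2/e$. The bound for other step sequences follows from Theorem 3.2.

To obtain (7), note that the rule with weight $\gamma$ is (5) applied to the levels $a_i\sqrt{\gamma/2}$. This multiplies $P(1)$ by $(\gamma/2)^{-p/(p+2)}$. For the rescaled levels, $P_nb_n^2\to\varrho/4$ and $P_nv_n\to1-\varrho/2$. Multiplying the squared bias by $2/\gamma$ returns to the original levels and gives (7).

*(ii)* Let $G(h)=\mathbb P(a_1\le h)$. Then $G(0)=0$, and $G(th)/G(h)\to0$ as $h\to0$ for each $t<1$. By (8), $J_n\le u^2+N_n(1/u)$ for every $u>0$, so $P_n\le J_n=o(n)$ almost surely. Then (25) forces $u_n\to\infty$, and $P_n\to\infty$ as well.

The linear bounds on the empirical distribution function [15, Chapter 10] give

$$\sup_{h>0}\frac{N_n(h)}{nG(h)}=O_P(1),\qquad \sup_{h>0}\frac{nG(h)}{1+N_n(h)}=O_P(1).$$

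Fix $\delta>0$. Put $h_n=1/((1+\delta)u_n)$ and $h_n'=1/((1+2\delta)u_n)$. These bounds and (25) yield

$$N_n(h_n')=o_P\big(1+N_n(h_n)\big)=o_P(P_n).$$

Taking $u=1/h'_n$ in (8), we get $J_n\le(1+2\delta)^2u_n^2+o_P(P_n)$. By (10), $R_nu_n^2=\varrho_n(1-\varrho_n/4)\le1$ and $R_nP_n\le1$. Hence $R_n/R_n^*\le(1+2\delta)^2+o_P(1)$, and $\delta$ is arbitrary. ∎

## Appendix

The first lemma is the dual form of the problem solved in [8]. We include its short proof.

**Lemma A.1.** *Let $\gamma>0$, and let $(c_j,s_j)$ be finitely many pairs with $c_j\ge0$ and $s_j>0$. Let $J$ be the minimum over $u\ge0$ of*

$$\Phi(u)=\frac{u^2}\gamma+\sum_j\frac{(1-uc_j)_+^2}{s_j},$$

*attained at $\bar u$. Then*

$$\min_{\sum w_j=1}\Big\{\gamma\Big(\sum_j|w_j|c_j\Big)^2+\sum_jw_j^2s_j\Big\}=\frac1J .$$

*The unique minimizer is $w_j=(1-\bar uc_j)_+/(Js_j)$, and it satisfies $\bar u=\gamma J\sum_jw_jc_j$.*

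*Proof.* For admissible $w$, put $b=\sum|w_j|c_j$ and $v=\sum w_j^2s_j$. By the Cauchy–Schwarz inequality,

$$1\le\bar ub+\sum_j|w_j|(1-\bar uc_j)_+\le(\gamma b^2+v)^{1/2}J^{1/2}.$$

As $\Phi'(0)\le0$, we have $\Phi'(\bar u)=0$. This reads $\bar u/\gamma=\sum_jc_j(1-\bar uc_j)_+/s_j$. Substituting in $\Phi(\bar u)$ gives $J=\sum_j(1-\bar uc_j)_+/s_j$.

The stated weights therefore sum to one, and they satisfy $b=\bar u/(\gamma J)$ and $\gamma b^2+v=1/J$. Uniqueness follows from strict convexity. ∎

**Lemma A.2.** *With the notation of Section 5, the following hold for all $n\ge1$.*

*(i) For every step sequence and every $u\ge0$, $H_n^\theta(u)\le H_{n-1}^\theta(u)+(1-ua_n)_+^2$.*

*(ii) Both $f_n(u)$ and $f_{n-1}(u)+(1-ua_n)_+^2$ have minimum $P_n$, attained at $u_n$. In particular, $f'_{n-1}(u_n)=2a_ne_n$.*

*(iii) $0\le u_n-u_{n-1}\le2a_ne_n$, and $e_n^2+\frac12(u_n-u_{n-1})^2\le P_n-P_{n-1}\le1$.*

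*(iv) $\sum_{i\le n}(1-u_na_i)_+^2\le P_n$.*

*(v) $\hat\theta_n=e_n/P_n$. For $n\ge2$,*

$$1-\hat\theta_n=\frac{(1-u_nb_{n-1})_+}{P_nv_{n-1}}\le\frac{P_{n-1}}{P_n}.$$

*(vi) $f_n''(u)=2/(2-\varrho_n)\ge1$ where $ub_n<1$, and $f''_n(u)=1$ where $ub_n>1$.*

*Proof.* (i) There is equality for $n=1$. For $n\ge2$, (4) gives

$$(1-ub_n(\theta))_+\le(1-\theta_n)(1-ub_{n-1}(\theta))_++\theta_n(1-ua_n)_+ .$$

By the Cauchy–Schwarz inequality, the square of the right side is at most $v_n(\theta)\,[H^\theta_{n-1}(u)+(1-ua_n)_+^2]$.

(ii) Apply Lemma A.1 with $\gamma=2$ to the single pair $(b_n,v_n)$. Then apply it to the two pairs $(b_{n-1},v_{n-1})$ and $(a_n,1)$. In the second case the optimal weights are nonnegative, so they equal $1-\hat\theta_n$ and $\hat\theta_n$. For $n=1$ the two functions coincide.

(iii) The function $f_{n-1}(u)-u^2/2$ is convex, and $f'_{n-1}(u_{n-1})=0$. With (ii), this gives the bounds on $u_n-u_{n-1}$. It also gives

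$$P_n=f_{n-1}(u_n)+e_n^2\ge P_{n-1}+\tfrac12(u_n-u_{n-1})^2+e_n^2 .$$

Evaluating the second function in (ii) at $u_{n-1}$ gives $P_n\le P_{n-1}+1$.

(iv) By (iii), $u_i\le u_n$ for $i\le n$. Hence the sum is at most $\sum_{i\le n}e_i^2\le P_n$.

(v) The two formulas are the optimal weights in Lemma A.1. The inequality follows from $u_n\ge u_{n-1}$ and $1-u_{n-1}b_{n-1}=P_{n-1}v_{n-1}$.

(vi) Where $ub_n<1$, we have $f_n''=1+2b_n^2/v_n=1/(P_nv_n)$, and $P_nv_n=1-\varrho_n/2$. Where $ub_n>1$, we have $f_n(u)=u^2/2$. ∎
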